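# Worst-Case Rates of BFGS Methods for Least Squares Covariance Matrix Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual function of the least squares covariance matrix problem need not be twice differentiable at the solution, and the rate of BFGS type methods in this case was recorded as open by Gao and Sun. We study this rate when the dual has a unique solution with quadratic growth and condition number $\kappa$. We show that a damped BFGS-SQP method, with eigenvalues truncated at the Lipschitz constant, has asymptotic rate at most $1-c/\sqrt\kappa$. This holds with equality and inequality constraints and without strict complementarity. For the usual Wolfe constants, the order $1/\sqrt\kappa$ is exact, whereas standard BFGS can have rate $1-O(\log\kappa/\kappa)$. These lower bounds use equality constrained instances of growing size, with suitably chosen initial data and Wolfe step lengths. We also give nearest correlation matrix problems on which BFGS, from suitable initial data, converges only linearly with exact line searches and with unit steps.

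**Key words:** covariance matrix, BFGS method, semismoothness, rate of convergence.

**AMS subject classifications:** 90C53, 90C22, 65K05

## 1 Introduction

Let $C,A_1,\dots,A_m$ be symmetric $n\times n$ matrices and let $b\in\mathbb R^m$. The least squares covariance matrix (LSCM) problem is

$$
\begin{array}{ll}
\min & \frac12\|X-C\|^2\\
\text{s.t.} & \langle A_i,X\rangle=b_i,\quad i=1,\dots,p,\\
& \langle A_i,X\rangle\ge b_i,\quad i=p+1,\dots,m,\\
& X\succeq0 .
\end{array}\tag{1}
$$

Write $\mathcal AX=(\langle A_i,X\rangle)_i$, and let $\Pi$ be the projection onto the positive semidefinite cone. Large instances of (1) are solved through the dual

$$
\min\ \theta(y):=\tfrac12\|\Pi(C+\mathcal A^*y)\|^2-b^Ty\quad\text{s.t.}\quad y\in Q^+:=\mathbb R^p\times\mathbb R^{m-p}_+ .\tag{2}
$$

The function $\theta$ is convex, and its gradient is Lipschitz continuous with constant $L:=\|\mathcal A\|^2$.

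Boyd and Xiao [1] applied the projected gradient method to (2), and Malick [11] proposed the BFGS method. Newton methods were developed by Qi and Sun [15] for the nearest correlation matrix problem and by Gao and Sun [7] for (1). They converge quadratically under constraint nondegeneracy, without strict complementarity. Gao and Sun compared their method with the BFGS-SQP method of X. Chen [3], and pointed out that the rate of BFGS type methods on (2) was unknown.

Two kinds of results bear on this question. Superlinear convergence is known when the gradient is suitably differentiable at the solution [3, 8], which can fail for (2) without strict complementarity. Without such smoothness, the arguments of Powell [13] and of Byrd and Nocedal [2] give linear convergence. Jin, Jiang, and Mokhtari [10] made the rate explicit: it is $1-c/\kappa$, the order of the gradient method.

More recently, an $O(\varepsilon^{-1/2})$ iteration bound was reported in [17] for objectives $h(Ax)$ under a composite growth condition. Finite-horizon lower bounds on quadratics appear in [6]. For functions that are not differentiable at the minimizer, Xie [18] proved convergence and nonconvergence results, and Y. Chen [4] found arbitrarily slow linear rates. None of these determines the asymptotic rate on (2).

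We prove three results. The condition number $\kappa$ and the asymptotic rate are defined in Section 2.

1. Suppose (2) has a unique solution with quadratic growth. A damped BFGS-SQP method whose matrices are truncated at $L$ has rate at most $1-c/\sqrt\kappa$, where $c$ depends only on the line search constants (Theorem 3.2). This is the order of accelerated gradient methods [12], obtained without momentum, restarts, or knowledge of the growth constant.

2. Superlinear convergence fails even for the nearest correlation matrix problem. There are instances and initial data for which BFGS converges only linearly, with exact line searches and with unit steps (Theorem 4.1).

3. For Wolfe constants $c_1\le0.1$ and $c_2\ge0.7$, the order in the first result is exact. Standard BFGS can have rate $1-O(\log\kappa/\kappa)$, so the classical bound is sharp on (2) up to a logarithm (Theorem 5.1). The worst case here is over instances, initial data, and step lengths satisfying the Wolfe conditions.

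All our examples have equality constraints only and are constraint nondegenerate. The smoothing Newton method of [7] therefore converges quadratically on each of them.

The first result uses the quantity $(y^k-\bar y)^TB_k(y^k-\bar y)$. Its update formula, and bounds on the secant term in that formula, were used by Xie [18] to prove convergence. We show that semismoothness bounds this term independently of $\kappa$, and that this yields acceleration under constraints. For the third result we prescribe the iterates first and construct the function afterwards, as in [5]. The idea of closing a translating cycle by a slow rotation also appears in [4]. The main difficulty here is to obtain a convex function of the form (2) with nearly the smallest possible condition number.

Section 2 contains preliminaries. The three results are proved in Sections 3, 4, and 5, and Section 6 concludes.

## 2 Preliminaries on the dual function

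Let $\bar y$ solve (2), and put $f(y):=\theta(y)-\theta(\bar y)$.

**Assumption 2.1** *The constant* $\displaystyle\mu:=\liminf_{Q^+\ni y\to\bar y}\frac{2f(y)}{\|y-\bar y\|^2}$ *is positive.*

We set $\kappa:=\max\{1,L/\mu\}$. By convexity, $\bar y$ is then the unique solution and the level sets of $f$ in $Q^+$ are compact. On each level set, $L\|y-\bar y\|^2\le\Lambda f(y)$ for some $\Lambda\ge1$. Near $\bar y$ one may take $\Lambda=3\kappa$.

Every element $W$ of the generalized Jacobian $\partial\Pi(Y)$ is self-adjoint, with $0\preceq W\preceq I$. Moreover, $\Pi$ is strongly semismooth [16]: for fixed $Y$,
$$\Pi(Y+H)-\Pi(Y)-WH=O(\|H\|^2)\qquad\forall\,W\in\partial\Pi(Y+H).$$
Put $\mathcal V(y):=\mathcal A\,\partial\Pi(C+\mathcal A^*y)\mathcal A^*$. For almost every $t$, the derivative of $t\mapsto\nabla\theta(y+ts)$ equals $V_ts$ for some $V_t\in\mathcal V(y+ts)$.

Semismoothness gives an approximate Euler identity. The function $\psi(r):=x^T(\nabla\theta(\bar y+rx)-\nabla\theta(\bar y))$ satisfies $r\psi'(r)=\psi(r)+O(\|x\|^3)$ almost everywhere on $[0,1]$. Integration gives $\psi(1)=2\int_0^1\psi+O(\|x\|^3)$. Hence

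$$
x^TVx=2\big(f(\bar y+x)-\nabla\theta(\bar y)^Tx\big)+O(\|x\|^3)\qquad\forall\,V\in\mathcal V(\bar y+x).\tag{3}
$$

Constraint nondegeneracy implies Assumption 2.1. Indeed, if $\mu=0$, then (3) and a passage to the limit give a feasible direction $u\neq0$ and $V\in\mathcal V(\bar y)$ with $\nabla\theta(\bar y)^Tu=0$ and $u^TVu=0$. The first equation says that $u$ is supported on the equalities and the active inequalities of (1). The second then contradicts [7, Lemma 4.2], by which $V$ is positive definite on such vectors.

**Lemma 2.2** *Let Assumption 2.1 hold, and let $y,y^+\in Q^+$ satisfy $f(y^+)\le f(y)$. Put $s=y^+-y$, $q=\nabla\theta(y^+)-\nabla\theta(y)$, $\sigma=q^Ts$, and $\gamma=-\nabla\theta(y)^Ts$. If $f(y)$ is small enough, then*
$$\big(q^T(y^+-\bar y)\big)^2\le\sigma\,\big(5f(y)+2\gamma\big).$$

**Proof.** Let $x_t=y+ts-\bar y$. Then
$$q^Tx_1=\int_0^1x_t^TV_ts\,dt+\int_0^1(1-t)\,s^TV_ts\,dt .$$
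We have $\nabla\theta(\bar y)^Tx_t\ge0$, $f(\bar y+x_t)\le f(y)$, and $\|x_t\|^2=O(f(y))$. So (3) gives $x_t^TV_tx_t\le\frac52f(y)$. By the Cauchy–Schwarz inequality, the square of the first integral is at most $\frac52f(y)\sigma$.

The second integral lies in $[0,\sigma]$ and equals $f(y^+)-f(y)+\gamma\le\gamma$. Its square is therefore at most $\sigma\gamma$. □

For iterates $y^{k+1}=y^k+s_k$ with $s_k=\alpha_kd_k$, we write
$$x_k=y^k-\bar y,\quad f_k=f(y^k),\quad g_k=\nabla\theta(y^k),\quad q_k=g_{k+1}-g_k,\quad\sigma_k=q_k^Ts_k,\quad\gamma_k=-g_k^Ts_k .$$
Convexity and Lipschitz continuity give $\|q_k\|^2\le L\sigma_k$. The *rate* of an infinite run is $\mathsf R:=\limsup_kf_k^{1/k}$.

For constants $0<c_1<c_2<1$, the Wolfe conditions are

$$f_{k+1}\le f_k-c_1\gamma_k,\tag{4}$$
$$\sigma_k\ge(1-c_2)\gamma_k .\tag{5}$$

The strong Wolfe conditions replace (5) by $|g_{k+1}^Ts_k|\le c_2\gamma_k$. The BFGS update and its determinant are

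$$
\mathcal U(B,s,q):=B-\frac{Bss^TB}{s^TBs}+\frac{qq^T}{q^Ts},\qquad\det\mathcal U(B,s,q)=\frac{q^Ts}{s^TBs}\det B .\tag{6}
$$

When $p=m$, *standard BFGS* takes $d_k=-B_k^{-1}g_k$ and $B_{k+1}=\mathcal U(B_k,s_k,q_k)$, with $B_0\succ0$. The next bound is classical [2, 10, 13]. We include the argument because our assumptions differ slightly.

**Proposition 2.3** *If $p=m$ and Assumption 2.1 holds, then every infinite run of standard BFGS satisfying (4) and (5) has $\mathsf R\le\exp(-c_1(1-c_2)/(2\kappa))$.*

**Proof.** We have $\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k-\alpha_k\|g_k\|^2/\gamma_k+L$ and $\det B_{k+1}\ge(1-c_2)\alpha_k^{-1}\det B_k$. In particular, $\det B_k=O(k^m)$. Over the first $k$ steps, the geometric mean of $\alpha_i$ is thus at least $1-c_2-o(1)$, and that of $\alpha_i\|g_i\|^2/\gamma_i$ is at most $L+o(1)$.

Since $\|g_i\|^2/f_i\ge f_i/\|x_i\|^2$, the geometric mean of $\gamma_i/f_i$ stays away from zero. So $f_k\to0$ by (4). The lower limit of that mean is then at least $(1-c_2)\mu/(2L)$, and (4) gives the claim. □

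## 3 A truncated BFGS-SQP method

The following method uses the usual SQP subproblem, a damping of Powell's type [14], and a truncation of the eigenvalues at $L$. The constant $L$ is known from the data. For the nearest correlation matrix problem it equals $1$.

**Algorithm 3.1** (A truncated BFGS-SQP method)

**Step 0.** *Choose $0<c_1<c_2<1$, $y^0\in Q^+$, and $0\prec B_0\preceq LI$. Set $k:=0$.*

**Step 1.** *Let $d_k$ minimize $g_k^Td+\frac12d^TB_kd$ subject to $y^k+d\in Q^+$. If $d_k=0$, stop.*

**Step 2.** *Choose $\alpha_k>0$ such that $y^{k+1}:=y^k+\alpha_kd_k\in Q^+$, condition (4) holds, and either (5) holds or $\alpha_k=1$.*

**Step 3.** *Put $\hat q_k:=q_k$ if (5) holds, and $\hat q_k:=q_k+\frac14B_ks_k$ otherwise. Obtain $B_{k+1}$ from $\mathcal U(B_k,s_k,\hat q_k)$ by replacing each eigenvalue larger than $L$ by $L$.*

**Step 4.** *Increase $k$ by one and return to Step 1.*

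Step 2 can always be carried out: if $\alpha=1$ violates (4), the mean value theorem gives a step in $(0,1)$ satisfying (4) and (5). Since $\hat q_k^Ts_k>0$, all $B_k$ are positive definite. The algorithm stops only at a solution. When $p=m$ and all steps satisfy (5), it differs from standard BFGS only by the truncation.

**Theorem 3.2** *Let Assumption 2.1 hold. Every infinite run of Algorithm 3.1 converges to $\bar y$, and*
$$\mathsf R\le1-\frac c{\sqrt\kappa},$$
*where $c>0$ depends only on $c_1$ and $c_2$.*

**Proof.** We omit the index $k$ where possible. If $\sigma=0$, then $q=0$ and we read $qq^T/\sigma$ as zero.

*Step lengths.* In a damped iteration, the Cauchy–Schwarz inequality gives

$$
\frac{\hat q\hat q^T}{\hat q^Ts}\preceq\frac{qq^T}\sigma+\frac14\,\frac{Bss^TB}{s^TBs}.\tag{7}
$$

So in every iteration $\mathcal U(B,s,\hat q)\preceq LI+qq^T/\sigma$. At most one eigenvalue exceeds $L$, and none exceeds $2L$. The truncation therefore divides the determinant by at most $2$.

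The optimality condition in Step 1 is

$$(g+Bd)^T(z-y-d)\ge0\qquad\forall\,z\in Q^+.\tag{8}$$

Define $\xi:=-g^Td/f$. Taking $z=y$ gives $0<d^TBd\le\xi f$. Put $\omega:=\min\{1-c_2,\frac14\}$. In both cases of Step 3 we then have $\hat q^Ts\ge(\omega/\alpha)s^TBs$. By (6), $\det B_{k+1}\ge\frac\omega{2\alpha_k}\det B_k$. Since $\det B_k\le L^m$,

$$\liminf_{k\to\infty}\,(\alpha_0\cdots\alpha_{k-1})^{1/k}\ge\omega/2 .\tag{9}$$

*Linear convergence.* Suppose $L\|x\|^2\le\Lambda f$ with $\Lambda\ge1$. Compare $d$ with the feasible direction $-x/\Lambda$ in Step 1. Since $g^Tx\ge f$ and $B\preceq LI$, this gives $\xi\ge1/(2\Lambda)$. Thus (4) yields
$$f_{k+1}\le\Big(1-\frac{c_1\alpha_k}{2\Lambda}\Big)f_k .$$
By (9) and the arithmetic–geometric mean inequality, $f_k\to0$. For large $k$ we may then take $\Lambda=3\kappa$, so

$$\mathsf R\le\exp\big(-c_1\omega/(12\kappa)\big).\tag{10}$$

*Acceleration.* Let $\mathcal E_k:=x_k^TB_kx_k$. The matrix $B-Bss^TB/s^TBs$ annihilates $s$, so its quadratic form takes the same value at $x_k$ and $x_{k+1}$.

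In a damped iteration $\alpha=1$, so $s^TBs\le\gamma$. The last term of (7), evaluated at $x_{k+1}$, is then at most $\frac12(x_k^TBs)^2/s^TBs+\frac12\gamma$. The truncation can only decrease a quadratic form. By Lemma 2.2 and $\gamma\le f/c_1$, for all large $k$,

$$
\mathcal E_{k+1}\le\mathcal E_k-\frac{(x_k^TBd)^2}{2\,d^TBd}+\Big(5+\frac3{c_1}\Big)f_k .\tag{11}
$$

Taking $z=\bar y$ in (8) gives $-x^TBd\ge g^Tx+g^Td\ge(1-\xi)f$. Hence the subtracted term in (11) is at least
$$\frac{(1-\xi)_+^2}{2\xi}f\ge\Big(\frac1{2\xi}-1\Big)f .$$
Let $\Phi_k:=\mathcal E_k+\kappa f_k$ and $K_0:=6+3/c_1$. Using (4) once more,
$$
\Phi_{k+1}\le\Phi_k+K_0f_k-\Big(\frac1{2\xi_k}+c_1\kappa\alpha_k\xi_k\Big)f_k
\le\Phi_k+\big(K_0-\sqrt{2c_1\kappa\alpha_k}\,\big)f_k .
$$
For large $k$ we have $\mathcal E_k\le L\|x_k\|^2\le3\kappa f_k$, and so $\kappa f_k\le\Phi_k\le4\kappa f_k$. Therefore
$$\frac{\Phi_{k+1}}{\Phi_k}\le\exp\Big(\frac{K_0}\kappa-\frac{\sqrt{2c_1\alpha_k}}{4\sqrt\kappa}\Big).$$
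Multiplying these inequalities and using (9), we obtain

$$\mathsf R\le\exp\Big(\frac{K_0}\kappa-\frac{\sqrt{c_1\omega}}{4\sqrt\kappa}\Big).\tag{12}$$

The theorem follows from (12) when $\kappa\ge64K_0^2/(c_1\omega)$, and from (10) otherwise. □

## 4 The nearest correlation matrix problem

In this section the constraints are $X_{ii}=1$, $i=1,\dots,n$. Constraint nondegeneracy always holds for this problem [15].

**Theorem 4.1** *Let $0<c_1<\frac12$ and $c_1<c_2<1$. For every sufficiently large power of two $n$, there are a matrix $C$ and numbers $0<\varrho_-<\varrho_+<1$ such that standard BFGS satisfies*
$$\varrho_-\|y^k-\bar y\|\le\|y^{k+1}-\bar y\|\le\varrho_+\|y^k-\bar y\|,\qquad y^k\ne\bar y,$$
*for all $k$, in each of the following cases:*

(i) *The line search is exact, $B_0=I$, and $y^0$ is any point of a certain nonempty relatively open subset of a plane through $\bar y$.*

(ii) *All step lengths equal $1$, and $(y^0,B_0)$ is suitably chosen. Each of these steps satisfies the strong Wolfe conditions.*

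**Proof.** *The instance.* Let $n=2J$, $\delta=1/(J-2)$, and $\lambda=2J\delta$. Let $\Omega$ be an orthogonal $J\times J$ matrix with entries $\pm J^{-1/2}$. Put $C=(\Omega\otimes I_2)\operatorname{diag}(C_1,\dots,C_J)(\Omega\otimes I_2)^T$, where
$$
C_1=\begin{pmatrix}-1&2\\2&-4\end{pmatrix},\quad
C_2=\begin{pmatrix}-4&2\\2&-1\end{pmatrix},\quad
C_3=\dots=C_J=\lambda\begin{pmatrix}-3&4\\4&-3\end{pmatrix}.
$$
Consider the plane of vectors $y=\mathbf 1_J\otimes(\zeta+2\xi,\ \zeta-2\xi)$, with coordinates $x=(\xi,\zeta)$.

For such $y$, every diagonal $2\times2$ block of $\Pi(C+\operatorname{Diag}y)$ is the average of the matrices $\Pi(C_i+\operatorname{diag}(\zeta+2\xi,\zeta-2\xi))$. Hence $\nabla\theta(y)$ lies in the plane. If $B_0$ leaves the plane invariant, the iteration reduces to BFGS in two variables.

Near $x=0$, the smaller eigenvalue of each perturbed block is negative. With $\beta=6/5$, the larger one is $\zeta\pm\beta\xi+O(\|x\|^2)$ for $i=1,2$, and $\lambda+\zeta+\xi^2/(2\lambda)+O(\xi^4)$ for $i\ge3$. So the gradient of $\delta\theta$ with respect to $x$ is

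$$
G(x)=x+\delta\nabla\varphi(x)+O(\|x\|^2),\qquad\varphi(x)=\tfrac12(\zeta+\beta\xi)_+^2+\tfrac12(\zeta-\beta\xi)_+^2,\tag{13}
$$

uniformly in $J$. In particular, $\bar y=0$. On the plane, $\theta$ is even in $\xi$.

BFGS is invariant under linear changes of variables and scaling of the objective, so we work with $G$. The matrix $B_0=I$ becomes a multiple of $\operatorname{diag}(4,1)$. Write $x_k=r_ku_k$ with $\|u_k\|=1$, and $\varrho_k=r_k/r_{k-1}$. It suffices to keep all $\varrho_k$ in $[\delta,5\delta]$, with $\delta$ small.

*Case (i).* Take $0<r_0<\delta^2$ and $u_0$ within angle $\delta^2$ of $(1,0)$. Since the objective decreases, $r_k\le2\delta^2$ for all $k$. The first direction is a positive multiple of $-(1,4\beta\delta+O(\delta^2))$. The exact line search gives $\varrho_1=4\beta\delta+O(\delta^2)$ and $u_1=(0,-1)+O(\delta)$.

Suppose $0<\varrho_k\le5\delta$. The equation $G(x_k)^T(x_k-x_{k-1})=0$ gives

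$$u_k^Tu_{k-1}=\varrho_k-\delta\,\nabla\varphi(u_k)^Tu_{k-1}+O(\delta^2).\tag{14}$$

The secant equation and the exact line search give $q_{k-1}^Ts_k=0$. Thus $G(x_{k+1})$ is parallel to $q_{k-1}=-r_{k-1}(u_{k-1}+O(\delta))$, and $x_{k+1}=r_{k+1}(\pm u_{k-1}+O(\delta))$. Also,
$$q_{k-1}^Tx_{k+1}=q_{k-1}^Tx_k=G(x_k)^Tx_{k-1}-G(x_{k-1})^Tx_k .$$
Therefore, with the same sign,

$$\pm\varrho_{k+1}=\delta\big(\nabla\varphi(u_{k-1})^Tu_k-\nabla\varphi(u_k)^Tu_{k-1}\big)+O(\delta^2).\tag{15}$$

For $k\equiv0,1,2,3\pmod4$, let $\psi_k$ be the signed angle to $u_k$ from $(1,0)$, $(0,-1)$, $(-1,0)$, $(0,-1)$, respectively. Suppose $\psi_{k-1}$ and $\psi_k$ are within $O(\delta)$ of some $\psi$ with $|\psi|\le\frac1{10}$. Put
$$\Psi_\pm=\beta\cos2\psi\mp\tfrac12(\beta^2-1)\sin2\psi\in[1.1,1.3].$$
For $u=(\cos\psi,\sin\psi)$ and $v=(\sin\psi,-\cos\psi)$, we have $\nabla\varphi(v)=0$ and $\nabla\varphi(\pm u)^Tv=-\Psi_\pm$. By (15), $u_{k+1}$ lies near the next of the four reference directions. Equations (14) and (15) give, up to $O(\delta)$:

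| $k\bmod4$ | $1$ | $2$ | $3$ | $0$ |
|---|---|---|---|---|
| $\varrho_{k+1}/\delta$ | $\Psi_+$ | $\Psi_-$ | $\Psi_-$ | $\Psi_+$ |
| $(\psi_{k+1}-\psi_k)/\delta$ | $\Psi_++\Psi_-$ | $-\Psi_-$ | $-\Psi_+-\Psi_-$ | $\Psi_+$ |

Summing the last row,
$$\psi_{4j+5}=\psi_{4j+1}-\delta(\beta^2-1)\sin2\psi_{4j+1}+O(\delta^2).$$
Since $\beta>1$, the bound $|\psi_{4j+1}|\le\frac1{10}$ is preserved when $\delta$ is small. Induction proves (i).

*Case (ii).* Write $B=I+\delta E$ and $G(ru)=r(u+\delta\nabla\varphi(u)+r\phi(r,u))$. Near each reference direction the eigenvalues above have fixed signs, so $\phi$ extends smoothly across $r=0$. A unit step gives
$$x^+=r\delta B^{-1}z,\qquad z:=Eu-\nabla\varphi(u)-r\phi(r,u)/\delta .$$

First set $r=0$ in the resulting map for $(u,E)$. Since $q-Bs=G(x^+)$ contains the factor $\delta$, this map extends smoothly to $\delta=0$ wherever $z\ne0$. At $\delta=0$ it is
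$$u^+=z/\|z\|,\qquad E^+=E-zu^T-uz^T+(z^Tu)uu^T .$$
Thus $E^+u=\nabla\varphi(u)$, and the quadratic forms of $E^+$ and $E$ agree on $u^\perp$.

Let $\mathcal T$ consist of two steps followed by the reflection $\xi\mapsto-\xi$. Take $u$ proportional to $(1,a)$ and $E=\operatorname{diag}(\beta^2,0)+(e_{ij})$. To first order in $(a,e_{ij})$, the first step at $\delta=0$ gives
$$
u^+\propto(e_{11}/\beta-a,\,-1),\qquad E^+=\begin{pmatrix}\beta^2&\beta+a\\\beta+a&e_{22}+2\beta a\end{pmatrix}.
$$
The second step and the reflection give
$$
a'=-3a+\frac{e_{11}-e_{22}}\beta,\quad e_{11}'=2e_{11}-2\beta a,\quad e_{12}'=\beta^2a-\beta e_{11},\quad e_{22}'=0 .
$$
So $a=0$, $e_{ij}=0$ is a fixed point, with eigenvalues $0$, $0$, and $(-1\pm\sqrt{17})/2$. None has modulus one. By the implicit function theorem, a fixed point with this property persists for small $\delta>0$.

Fix such a $\delta$ and restore the variable $r$. The covector $dr$ is a left eigenvector of the derivative of $\mathcal T$, with eigenvalue $\beta^2\delta^2+O(\delta^3)\in(0,1)$.

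We use the stable manifold theorem for maps that need not be invertible [9, Section 5]. It gives a local invariant $C^1$ manifold of points whose orbits converge to the fixed point, tangent to the stable subspace. The unstable subspace lies in $\{dr=0\}$, so the stable subspace does not. The manifold therefore contains points with $r>0$, arbitrarily near the fixed point.

Along their orbits, $\varrho_k\in[\delta,2\delta]$. For the objective $\delta\theta$, the predicted decrease is $r_k^2(1+O(\delta))$, the actual decrease is $r_k^2(\frac12+O(\delta))$, and $G(x_{k+1})^Ts_k=O(\delta r_k^2)$. The strong Wolfe conditions follow for small $\delta$. □

## 5 Lower bounds on the rate

**Theorem 5.1** *Let $0<c_1\le\frac1{10}$ and $\frac7{10}\le c_2<1$. There is an absolute constant $K_1$ such that the following hold for every sufficiently large $\bar\kappa$.*

(i) *Standard BFGS has an infinite run with $\mathsf R\ge1-K_1\log\bar\kappa/\bar\kappa$ on some instance with $\kappa\le\bar\kappa$.*

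(ii) *Algorithm 3.1 has an infinite run with $\mathsf R\ge1-K_1/\sqrt{\bar\kappa}$ on some instance with $\kappa\le\bar\kappa$.*

*Both instances have equality constraints only and are constraint nondegenerate. All steps satisfy the strong Wolfe conditions.*

We first construct a sequence that satisfies the BFGS recursions and shrinks by the factor $\exp(-1/M)$ every two steps. We then realize it on a dual function with $\kappa=O(M\log M)$. Gradients are treated as linear functionals and the $B_k$ as quadratic forms. The inner product is chosen later.

### 5.1 A self-similar sequence

Let $a,t,e$ be the coordinate functionals on $\mathbb R^3$, let $\delta>0$, and put $\rho=\exp(-\delta)$. We use ten parameters $\alpha_0,\alpha_1,\beta,\chi,\vartheta,\upsilon,\lambda,\xi,\zeta,\Gamma$. Define

$$
a'=(1+\delta\xi)a+\delta\zeta t+\beta e,\qquad t'=\delta\chi a+(1+\delta\vartheta)t+\delta\upsilon e,\tag{16}
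$$

and let $W$ be the $2\times2$ matrix of the coefficients of $a,t$ in (16). Prescribe
$$B_0=a^2+\frac\lambda\delta t^2+e^2,\qquad g_0=a,\qquad g_1=\frac{a+t}2-\frac e6,\qquad g_2=\rho a'.$$
The BFGS recursions with step lengths $\alpha_0,\alpha_1$ give
$$s_0=(-\alpha_0,0,0),\qquad\sigma_0=\frac{\alpha_0}2,\qquad B_1=\frac\lambda\delta t^2+e^2+\frac{q_0^2}{\sigma_0},$$
$$s_1=-\alpha_1\Big(\alpha_0+\frac19+\frac\delta\lambda,\ \frac\delta\lambda,\ -\frac13\Big),\qquad
B_2=B_1-\frac{g_1^2}\tau+\frac{q_1^2}{\sigma_1},\qquad\tau:=\sigma_0+\frac19+\frac\delta\lambda .$$
Finally, put
$$E=-\frac{\alpha_1}{3(1-\exp(-1/4))},\qquad x_0=\Big(\frac\Gamma\delta,\ \frac\Gamma\delta+\alpha_0+\frac E3-\frac{14}{25},\ E\Big),$$
and $x_1=x_0+s_0$, $x_2=x_1+s_1$. The second coordinate of $x_0$ is chosen so that

$$g_0(x_0)-g_1(x_1)=\tfrac7{25}.\tag{17}$$

**Lemma 5.2** *For small $\delta>0$, the parameters can be chosen so that:*

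(a) $B_2=a'^2+(\lambda/\delta)t'^2+e^2$;

(b) *$W$ has eigenvalues $\exp(\pm2\pi\mathrm i\delta)$;*

(c) *$a'(x_2)=\rho\,a(x_0)$ and $t'(x_2)=\rho\,t(x_0)$.*

*All parameters converge as $\delta\to0$. Their limits satisfy*
$$\alpha_0=\tfrac5{18},\quad\alpha_1=3,\quad\beta=\tfrac53,\quad\lambda=\tfrac52,\quad\chi=-\tfrac65,\quad\vartheta=-\xi=\tfrac15,$$
$$1+\xi+\zeta=\tfrac56(1+4\pi^2),\qquad0.216<\Gamma<0.217 .$$

**Proof.** Condition (a) consists of the six coefficient equations of
$$a'^2+\frac\lambda\delta(t'^2-t^2)=\frac{q_0^2}{\sigma_0}-\frac{g_1^2}\tau+\frac{q_1^2}{\sigma_1}.$$
With $\omega_\delta=2\sin(\pi\delta)/\delta$, condition (b) reads $\xi+\vartheta=-\delta\omega_\delta^2$ and $\xi\vartheta-\zeta\chi=\omega_\delta^2$. Together with (c), these are ten equations that extend analytically to $\delta=0$. We solve them at $\delta=0$ in successive blocks.

The coefficients of $a^2$, $2ae$, and $e^2$ give
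$$
\frac1{4\sigma_0}-\frac1{4\tau}+\frac1{4\sigma_1}=1,\qquad
\frac1{12\sigma_0}+\frac1{12\tau}+\frac{\beta+\frac16}{2\sigma_1}=\beta,\qquad
\frac1{36\sigma_0}-\frac1{36\tau}+\frac{(\beta+\frac16)^2}{\sigma_1}=\beta^2,
$$
where $\tau=\sigma_0+\frac19$ and $\sigma_1=\alpha_1(\beta/3-\sigma_0)$. A solution is $(\sigma_0,\sigma_1,\beta)=(\frac5{36},\frac54,\frac53)$. Near it, $(\sigma_0,1/\sigma_1,\beta)$ may replace $(\alpha_0,\alpha_1,\beta)$ as coordinates. In these coordinates the Jacobian is
$$
\begin{pmatrix}-224/25&1/4&0\\-424/75&11/12&-3/5\\-224/225&121/36&-2/5\end{pmatrix},
$$
with determinant $-76/5$.

The coefficients of $at$ and $t^2$ give $2\lambda\chi=-6$ and $2\lambda\vartheta=1$. The coefficient of $te$ determines $\lambda\upsilon$. The second equation in (c) becomes $(1+\chi+\vartheta)\Gamma=0$, which has the simple root $\lambda=\frac52$ when $\Gamma\ne0$. Since $\chi\ne0$, condition (b) then determines $\xi$ and $\zeta$.

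The first equation in (c) becomes

$$(1+\xi+\zeta)\Gamma+\beta E+\tfrac29=0,\tag{18}$$

so $\Gamma=0.21678\ldots$. The full Jacobian is block triangular with nonsingular diagonal blocks. The implicit function theorem completes the proof. □

Let $M=4N$ be a large power of two, and take $\delta=1/M$. From now on, $O(\cdot)$ and $o(\cdot)$ refer to $M\to\infty$ and are uniform in all indices.

Let $\mathbb V=\mathbb R^{N+2}$ have coordinate functionals $a_0,t_0,e_0,\dots,e_{N-1}$, and set $e_{j+N}=e_j$. Define $(a_{j+1},t_{j+1})$ from $(a_j,t_j,e_j)$ by (16). Let $U$ be the linear map with
$$a_j=a_0\circ U^j,\qquad t_j=t_0\circ U^j,\qquad e_j=e_0\circ U^j .$$
By Lemma 5.2(b), $W^{2N}=-I$. The coefficient of each $e_i$ in $(a_M,t_M)$ contains the factor $I+W^N+W^{2N}+W^{3N}=0$. Hence $U^M=I$. The eigenvalues of $U$ are the $N$th roots of unity and $\exp(\pm2\pi\mathrm i/M)$, and all are simple.

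Identify $(a,t,e)$ with $(a_0,t_0,e_0)$. Add $\sum_{0<i<N}e_i^2$ to $B_0$, and set $e_i(x_0)=\rho^iE$ for $0<i<N$. The two steps do not change these additional coordinates, and $e_0(x_2)=E+\alpha_1/3=\rho^NE$.

Lemma 5.2 therefore gives $Ux_2=\rho x_0$, $g_2=\rho g_0\circ U$, and $B_2=B_0\circ U$. Consequently,

$$
x_{2j+i}=\rho^jU^{-j}x_i,\qquad g_{2j+i}=\rho^jg_i\circ U^j,\qquad B_{2j+i}=B_i\circ U^j\qquad(i=0,1)\tag{19}
$$

satisfy the BFGS recursions for all $j\ge0$. We must now find a $U$-invariant function, positively homogeneous of degree two, with derivatives $g_0$ at $x_0$ and $g_1$ at $x_1$.

### 5.2 Profiles

For a functional $v$ and $i=0,1$, define its *profile at $x_i$* by
$$[v]_i(l):=v(U^lx_i),\qquad l\in\mathbb Z_M .$$
A *sinusoid* is a linear combination of $\cos(2\pi l/M)$ and $\sin(2\pi l/M)$. Every profile belongs to the space $\mathcal P$ of sums of an $N$-periodic function and a sinusoid.

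Let $|l|$ be the cyclic distance from $l$ to $0$. We write $\Delta$ for the forward difference and $\Delta^2$ for the centered second difference. Put $\operatorname{osc}P=\max P-\min P$.

For $K\ge1$, call $P\in\mathcal P$ a *$K$-well* if
$$P(0)=0,\qquad P(l)\ge|l|/K\quad\forall\,l,\qquad\|\Delta^2P\|_1\le K .$$
Since $\Delta P$ has mean zero, such a function satisfies $|\Delta P|\le K$.

**Lemma 5.3** *There is an absolute constant $K$ such that the following hold for large $M$.*

(a) *The functions $P^1:=g_1(x_1)-[g_1]_1$ and $P^0:=[q_0]_0-q_0(x_0)$ are $K$-wells.*

(b) *Both maps $v\mapsto[v]_i$ are bijections onto $\mathcal P$. The difference $[v]_1(l)-[v]_0(l)=v(U^ls_0)$ is a sinusoid. Its amplitude is at most $K\operatorname{osc}([v]_i)/M$ for $i=0,1$.*

**Proof.** (a) Both profiles of $e_0$ equal $E_l:=E\rho^{\,l\bmod N}$. By (16), the sequences $\delta[a_0]_i$ and $\delta[t_0]_i$ are Euler polygons, with step $\delta$, for a linear system. Its limit is
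$$\mathsf a'=-\tfrac15\mathsf a+\zeta\mathsf t+\tfrac53\mathsf e,\qquad\mathsf t'=-\tfrac65\mathsf a+\tfrac15\mathsf t,\qquad\mathsf a(0)=\mathsf t(0)=\Gamma .$$
Here the parameters take their limiting values, and $\mathsf e(s)=E\exp(-(s\bmod\frac14))$.

The polygons and their right derivatives converge uniformly. The limits have period $1$, because $U^M=I$. The recursion also shows that the profiles of $a_0,t_0,e_0$ have values $O(M)$, first differences $O(1)$, and second differences of $\ell^1$-norm $O(1)$.

Put $\mathsf w=\mathsf t-\mathsf a$. Differentiation gives $\mathsf w''=-4\pi^2\mathsf w$ between multiples of $\frac14$. At these multiples, $\mathsf w'$ jumps by $\frac53$. We have $\mathsf w(0)=0$, and $\mathsf w'(0+)=\frac29$ by (18). Hence
$$2\pi\mathsf w(s)=0,\ \tfrac29,\ \tfrac53,\ \tfrac{13}9,\ 0\qquad\text{at}\quad s=0,\ \tfrac14,\ \tfrac12,\ \tfrac34,\ 1 .$$
On each quarter, $\mathsf w$ is nonnegative and concave, so it lies above its chord. Also $\mathsf w\le0.352$.

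The function $\mathsf z=\mathsf t-\Gamma$ vanishes at $0$ and $1$ and satisfies $\mathsf z'+\mathsf z=\frac65\mathsf w-\Gamma$. The right side lies in $[-0.22,0.21]$ and is negative on $[0,\frac14]$. Integrating forward from $0$ and backward from $1$ gives
$$\mathsf z\le0\ \text{ on }[0,\tfrac14],\qquad\mathsf z\le0.21(s-\tfrac14)\ \text{ on }[\tfrac14,\tfrac34],\qquad\mathsf z\le0.29(1-s)\ \text{ on }[\tfrac34,1].$$
At $s=\frac14,\frac12,\frac34$, the values of $\mathsf w/2$ exceed $0.017$, $0.132$, and $0.114$. Comparison with the chords shows that both $\mathsf w$ and $\mathsf w/2-\mathsf z$ are at least a positive constant times $\min\{s,1-s\}$.

Summing first differences from $0$ to $l$, for $-M/2\le l\le M/2$, we obtain
$$P^1(l)=M\Big(\frac{\mathsf w}2-\mathsf z\Big)\Big(\frac lM\Big)+\frac{E_l-E_0}6+o(|l|),\qquad
P^0(l)=\frac M2\,\mathsf w\Big(\frac lM\Big)-\frac{E_l-E_0}6+o(|l|).$$
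Since $0\le E_l-E_0\le1+o(1)$, the claim for $P^1$ follows. For $P^0$ and $l>0$, use $E_l-E_0=O(l/M)$. For $l<0$, the chords give $\frac M2\mathsf w(l/M)\ge0.26|l|$, which suffices because $0.26>\frac16$.

(b) The space of functionals is the direct sum of $\operatorname{span}\{e_j\}$ and a $U$-invariant plane. The profiles of the $e_j$ span the $N$-periodic functions, since $\sum_{l<N}(\rho z)^l\ne0$ whenever $z^N=1$. Moreover, $e_j(U^ls_0)=0$.

On the invariant plane, the three maps that send $v$ to $[v]_0$, to $[v]_1$, and to $(v(U^ls_0))_l$ take values in the sinusoids and commute with the shift. The ratios of their amplitudes are therefore independent of $v$.

We compute these ratios from $w=t_0-a_0$. The sinusoidal part of $[w]_i$ has amplitude at least $\frac12|[w]_i(2N)-[w]_i(0)|\ge M/10$. In contrast, $w(U^ls_0)=O(1)$, because $W=I+O(1/M)$. This proves bijectivity and gives the ratio $O(1/M)$.

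Finally, the sinusoidal part of $P\in\mathcal P$ is $\frac12(P(l)-P(l+2N))$, so its amplitude is at most $\operatorname{osc}P$. □

The next lemma splits a well into pieces, each of which is positive only on one window. The number of pieces is $O(\log M)$.

**Lemma 5.4** *Let $P$ be a $K$-well. Let $\eta\ge128K^2$ be a power of two, with $M\ge4\eta$. Let $h$ range over $1,2,4,\dots,h_*:=M/(2\eta)$, and put $\eta_h:=\eta\max\{h,2\}/M$, so that $\sum_h\eta_h=1$. Let $\nu_h>0$ satisfy $\sum_h\nu_h/h\le1/(32K)$.*

*Let $I_h$ be the $N$-periodic function equal to $1$ on $\{0,\dots,h-1\}$ and to $-1$ on $\{h,\dots,N-1\}$. Then there are functions $R_h=\nu_hI_h-Q_h\in\mathcal P$ such that:*

(a) $\displaystyle\sum_h\frac1h\sum_{u=0}^{h-1}R_h(l+u)=\sum_h\nu_h-P(l)$;

(b) *$R_h=\nu_h$ on $\{0,\dots,h-1\}$, and $R_h\le-\nu_h$ elsewhere in $\mathbb Z_M$;*

(c) $|R_h+\eta_hP|\le7Kh$;

(d) *$\|\Delta R_h\|_1+\|R_h\|_\infty=O(h)$ and $\|\Delta^2Q_h\|_1=O(1)$, with constants depending only on $K$ and $\eta$.*

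**Proof.** Let $S_hF(l)=h^{-1}\sum_{u=0}^{h-1}F(l+u)$. The periodic tent function $S_hI_h$ equals $1$ at $0$. Its first differences are at most $2/h$ in modulus, and $\|\Delta^2S_hI_h\|_1\le32/h$. Hence
$$\tilde P:=P-\sum_h\nu_h(1-S_hI_h)$$
is a $\tilde K$-well, where $\tilde K=2K$.

Put $F_h=(1-\eta h/M)\tilde P-\tilde Kh$. Its negative part $(F_h)_-$ is at most $\tilde Kh$ and is supported in $|l|<2\tilde K^2h\le N/8$. Define
$$V_1=\tilde P,\qquad V_h=F_h+\sum_{j=0}^3(F_h)_-(\cdot+jN)\quad(h\ge2).$$
The last sum is $N$-periodic, so $V_h\in\mathcal P$. Now set
$$Q_h=V_h-\tfrac12\big(V_{2h}+V_{2h}(\cdot+h)\big)\quad(h<h_*),\qquad Q_{h_*}=V_{h_*}.$$
For $h<h_*$ we have $S_hQ_h=S_hV_h-S_{2h}V_{2h}$. Thus $\sum_hS_hQ_h=\tilde P$, which proves (a).

For $h\ge2$, the function $V_h-(1-\eta h/M)\tilde P$ takes values in $[-\tilde Kh,0]$. Together with $|\Delta\tilde P|\le\tilde K$, this gives

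$$|Q_h-\eta_h\tilde P|\le3\tilde Kh .\tag{20}$$

Also $\nu_h\le h/32$ and $\eta_h|P-\tilde P|\le2\eta_hh_*/32\le h/16$. This proves (c).

For $|l|\ge N/2$, inequality (20) gives $Q_h(l)\ge\tilde Kh\ge2\nu_h$. For $|l|\le N/2$ and $u\in\{0,h\}$, we have
$$V_h(l)\ge(F_h(l))_+\ge(F_{2h}(l+u))_+=V_{2h}(l+u)\ge0\qquad(h<h_*).$$
So $0\le Q_h\le V_h$ on this range, and the same holds for $h=h_*$. Since $V_h=0$ on $\{0,\dots,h-1\}$, (b) follows.

For (d), both $\eta_h\tilde P$ and $\tilde P-\tilde P(\cdot+h)$ have first differences of $\ell^1$-norm $O(h)$. The same holds for $(F_h)_-$, by the bound on its support. This proves the first estimate, since $R_h(0)=\nu_h$.

For the second estimate, any $F$ satisfies $\Delta^2(F_+)\ge-(\Delta^2F)_-$. Second differences sum to zero, so $\|\Delta^2(F_+)\|_1\le\|\Delta^2F\|_1$. Apply this to $F=-F_h$. □

### 5.3 Proof of Theorem 5.1

*The inner product.* Give functionals the Euclidean norm
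$$\|v\|^2:=\|\Delta[v]_1\|_2^2+\frac1M\big(\operatorname{mean}[v]_1\big)^2,$$
and give $\mathbb V$ the dual norm. Then $U$ is orthogonal. Young's convolution inequality, with the mean treated separately, gives

$$
\sum_{u\in\mathbb Z_M}v(U^ux)^2\le\big(\|\Delta[v]_1\|_1+\|[v]_1\|_\infty\big)^2\|x\|^2 .\tag{21}
$$

Let $\iota$ be the functional whose profiles are constantly $1$. Then $\|\iota\|^2=1/M$ and $\iota(s_0)=0$.

The profile of $\langle x_1,\cdot\rangle$ at $x_1$ is the reproducing kernel
$$\mathsf k(l)=M+\frac1M\sum_{z\ne1}\frac{z^l}{|1-z|^2},$$
where $z$ ranges over the eigenvalues of $U$. We have $\|\mathsf k\|_\infty=O(M)$. Moreover, $\Delta^2\mathsf k(l)=-\big(N\mathbf 1_{N\mid l}-1+2\cos(2\pi l/M)\big)/M$, so $\|\Delta^2\mathsf k\|_1\le4$.

Given the functions of Lemma 5.4 and $i\in\{0,1\}$, let $r_h$ be the functional with $[r_h]_i=R_h$. Define

$$
H(x):=\sum_h\frac1{2h\nu_h}\sum_{u\in\mathbb Z_M}\big(r_h(U^ux)\big)_+^2 .\tag{22}
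$$

By Lemma 5.4(a) and (b),

$$[H'(x_i)]_i=\sum_h\nu_h-P .\tag{23}$$

We use this construction twice.

*Matching the gradient at $x_1$.* Fix a small absolute constant $\mu_0>0$ such that $\mu_0\mathsf k(0)\le M/10$ and $P:=P^1-\mu_0(\mathsf k(0)-\mathsf k)$ is a $2K$-well. Apply Lemma 5.4 with a fixed admissible $\eta$ and $\nu_h=\varepsilon\sqrt h$, where $\varepsilon>0$ is a small absolute constant. Let $H_1$ be the function (22) for $i=1$. Set
$$G_1(x):=H_1(x)+\frac{\mu_0}2\|x\|^2+\frac{\mu_1}2\iota(x)^2,\qquad\mu_1:=g_1(x_1)-\mu_0\mathsf k(0)-\sum_h\nu_h .$$
Since $g_1(x_1)=\Gamma M+O(1)$, we have $0<\mu_1<M$. By (23), $G_1'(x_1)=g_1$.

We next estimate $d:=G_1'(x_0)-g_1$. By Lemmas 5.3(b) and 5.4(d), $r_h(U^us_0)=O(h/M)=o(\nu_h)$. So no term of $H_1$ changes sign on the segment $[x_1,x_0]$, and
$$
d=-\sum_h\frac1{h\nu_h}\sum_{u=0}^{h-1}r_h(U^us_0)\,r_h\circ U^u-\mu_0\langle s_0,\cdot\rangle .
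$$
Substituting $R_h=\nu_hI_h-Q_h$ splits $[d]_1$ into three parts.

- In the part containing $I_h$, at most two of the $h$ shifts jump at any given $l$. Its first differences are $O(1/M)$, and its second differences have $\ell^1$-norm $O(h/M)$.
- The shifts of the functions $Q_h$ have total absolute coefficient $O(\sum_hh/(M\nu_h))=O(M^{-1/2})$.
- The last term has profile $-\mu_0\langle x_1,U^{-l}s_0\rangle$. By Lemma 5.3(b), this is a sinusoid of amplitude $O(1)$.

Summing over $h$ gives $\|\Delta[d]_1\|_\infty=o(1)$ and $\|\Delta^2[d]_1\|_1=O(1)$. Lemma 5.3(b) now gives $d(U^ls_0)=o(1)$, and the same two estimates for $[d]_0$.

*Matching the gradient at $x_0$.* It remains to supply
$$r:=g_0-G_1'(x_0)=-q_0-d .$$
Put $\nu=r(x_0)$ and $P=\nu-[r]_0$. By Lemma 5.3(a) and the estimates for $d$, the function $P$ is a $K'$-well for an absolute constant $K'$.

The function $G_1$ is homogeneous, and it is quadratic on $[x_1,x_0]$. Thus
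$$G_1'(x_0)(x_0)=2G_1(x_0)=g_1(x_1)-(2g_1+d)(s_0)=g_1(x_1)+\alpha_0+o(1).$$
By (17), $\nu=\frac7{25}-\frac5{18}+o(1)=\frac1{450}+o(1)$.

The sinusoid $r(U^ls_0)$ has amplitude $O(1)$ and equals $-\frac5{36}+o(1)$ at $l=0$. So there is an absolute constant $\varepsilon_0>0$ such that $r(U^ls_0)\le-\frac18$ for $|l|\le\varepsilon_0M$.

Apply Lemma 5.4 with $\nu_h=\nu\eta_h$ and a large absolute constant $\eta$. This is allowed, since $\sum_h\nu_h/h=O(\log M/M)$. Let $H_0$ be the function (22) for $i=0$. By (23), $H_0'(x_0)=r$.

We claim that $H_0'(x_1)=0$. Lemmas 5.4(c) and 5.3(b) give
$$r_h(U^ls_0)=\eta_h\big(r(U^ls_0)+O(1/\eta)\big),$$
with a constant independent of $\eta$. For $|l|\le\varepsilon_0M$ and large $\eta$, it follows that
$$r_h(U^lx_1)=R_h(l)+r_h(U^ls_0)\le\eta_h\big(\nu-\tfrac1{10}\big)<0 .$$
For $|l|>\varepsilon_0M$, Lemma 5.4(c) gives
$$r_h(U^lx_1)\le\eta_h\Big(-\frac{\varepsilon_0M}{K'}+\frac{7K'M}\eta+O(1)\Big)<0,$$
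once $\eta$ and then $M$ are large. This proves the claim.

The function $G:=G_1+H_0$ is therefore $U$-invariant and homogeneous, with $G'(x_i)=g_i$ for $i=0,1$. Hence (19) is a run of standard BFGS on $G$.

*The line search and the rate.* By Euler's identity, $G(x_k)=\frac12g_k(x_k)$. Thus $G(x_0)-G(x_1)=0.14$ by (17), and $G(x_0)-G(x_2)=(1-\rho^2)\Gamma/(2\delta)\to\Gamma$. The limiting values for the two steps are:

| $k$ | $\gamma_k$ | $G(x_k)-G(x_{k+1})$ | $g_{k+1}(s_k)$ |
|---|---|---|---|
| $0$ | $5/18$ | $0.14$ | $-5/36$ |
| $1$ | $3/4$ | $\Gamma-0.14>0.076$ | $1/2$ |

For large $M$, both steps satisfy the strong Wolfe conditions with $c_1=\frac1{10}$ and $c_2=\frac7{10}$. By self-similarity, so do all later steps. The rate is $\mathsf R=\exp(-1/M)$.

*The LSCM instance.* Write
$$G(x)=\tfrac12\sum_i(\ell_i(x))_+^2+\tfrac12\sum_j\ell_j'(x)^2,\qquad\text{where}\quad\sum_j\ell_j'(x)^2=\mu_0\|x\|^2+\mu_1\iota(x)^2 .$$
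By (21) and Lemma 5.4(d), scale $h$ in (22) contributes $O(h/\nu_h)\|x\|^2$ to $\sum_i\ell_i(x)^2$. The factor is $O(\sqrt h)$ for $H_1$ and $O(M)$ for $H_0$. Consequently,
$$\sum_i\ell_i(x)^2+\sum_j\ell_j'(x)^2=O(M\log M)\|x\|^2 .$$

Identify $\mathbb V$ isometrically with $\mathbb R^m$, where $m=p=N+2$. Define the data of (1) by
$$\mathcal A^*y=\operatorname{diag}\big((\ell_i(y))_i,\ (\ell_j'(y))_j\big),\qquad C=\operatorname{diag}(0,I),\qquad b=\mathcal AC .$$
Near $\bar y=0$ we have $\theta-\theta(0)=G$. Multiplying all $x_k$ and $g_k$ by a small positive constant places the run in this neighborhood. We have $L=O(M\log M)$ and $\mu\ge\mu_0$, so $\kappa=O(M\log M)$.

By [7, (54)], constraint nondegeneracy means that $\mathcal A^*y$ can vanish on the range of the primal solution only if $y=0$. This holds because the $\ell_j'$ span all functionals.

Choose $M$ as the largest power of two for which the bound $O(M\log M)$ is at most $\bar\kappa$. This proves (i).

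*Proof of (ii).* The profile estimates in Lemma 5.3 give $\|a_0\|^2+\|t_0\|^2+\|q_0\|^2=O(M)$. By (21), $\sum_ie_i(x)^2=O(\|x\|^2)$. Since $U$ is orthogonal, all the matrices in (19) satisfy $B_k\preceq\Lambda I$ for some $\Lambda=O(M^2)$. We may take $\Lambda\ge\|\mathcal A\|^2$.

Append one dual variable $y_{m+1}$ and one diagonal entry $1+\sqrt\Lambda\,y_{m+1}$ of $C+\mathcal A^*y$, with $b_{m+1}=\sqrt\Lambda$. Start this variable at $0$ and replace $B_0$ by $\operatorname{diag}(B_0,\Lambda)$. The run is unchanged and nondegeneracy is preserved. Now $L=\Lambda$ and $\kappa=O(M^2)$.

Condition (5) holds at every step and no eigenvalue exceeds $L$. The run is therefore also a run of Algorithm 3.1. Choosing $M$ of order $\sqrt{\bar\kappa}$ proves (ii). □

## 6 Conclusions

Constraint nondegeneracy gives quadratic convergence of the smoothing Newton method, but it does not give superlinear convergence of BFGS, even for the nearest correlation matrix problem.

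Under Assumption 2.1, and for Wolfe constants $c_1\le0.1$ and $c_2\ge0.7$, consider the asymptotic number of iterations per digit of accuracy. For standard BFGS with equality constraints, its worst case lies between the orders $\kappa/\log\kappa$ and $\kappa$. For the truncated BFGS-SQP method, with equality and inequality constraints, it is of order exactly $\sqrt\kappa$.

Two questions remain. We do not know whether the logarithm in Theorem 5.1(i) can be removed for dual functions of the form (2). Also, the runs in that theorem use step lengths near $5/18$ and $3$, and we have not proved the same lower bounds for a line search that tries the unit step first.
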